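# Polynomial Iteration Bounds for Sign-Based Policy Iteration with Unrestricted Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching to improving actions. The randomised variants studied by Mansour and Singh [1999] and by Taraviya and Kalyanakrishnan [2019] are *sign-based*: they need to know which actions improve the current policy, but use no numerical data. To our knowledge, every published worst-case bound for a sign-based rule is superpolynomial in the number of states. On acyclic unique sink orientations, the usual abstraction of MDPs, no polynomial bound is possible.

We show that on discounted MDPs, polynomially many iterations suffice, provided the rule may remember its observations and is not charged for computation. For $n$ states and $k$ actions, we give a deterministic sign-based rule that takes $O(n^5k\log k)$ iterations, and a randomised one that takes $O(n^7\log(2n)\log k)$ in expectation. Neither bound depends on the rewards, transition probabilities or discount factor. For fixed $n\ge2$, the first is optimal up to a factor of $O(\log k)$, and the second is optimal. The method also yields a sign-based simplex rule that takes $m^{O(\log d)}$ pivots on every nondegenerate bounded linear program with $m$ constraints and $d\ge 2$ variables.

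Our deterministic rule for MDPs uses polynomial space, but may take exponential time to choose a switch. We also show that a lower bound superpolynomial in the input length, if it covered all polynomial-time sign-based rules, would imply $\mathrm{P}\ne\mathrm{NP}$.

## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] models an agent that moves among a finite set of states $S$. In state $s$ the agent chooses an action $a\in A(s)$, earns an expected reward $r(s,a)$, and moves to $s'$ with probability $P(s,a,s')$. A *policy* $\pi$ fixes one action for each state. Its *value* $V^\pi(s)$ is the expected sum of rewards from $s$, discounted by a factor $\gamma\in[0,1)$ per step. The planning problem is to find a policy whose value is largest at every state.

Policy Iteration (PI) [Howard, 1960] evaluates a policy, lists the actions that would improve it, and switches to some of them. A long line of work asks how few iterations a switching rule can guarantee in terms of the numbers of states and actions alone. Most rules in this line consult only the list of improving actions. For such rules, Taraviya and Kalyanakrishnan [2019] obtain bounds of $(O(\sqrt{k\log k}))^n$ on $n$-state, $k$-action MDPs, and $1.6001^n$ when $k=2$.

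Behind these bounds lies a more basic question: do the lists of improving actions carry enough information to reach an optimal policy in polynomially many iterations? A route of at most $n$ switches always exists, and a rule that reads the MDP can compute it. A rule that sees only the lists has to discover a route while travelling, and can never return to a policy that it has left.

We show that the lists do carry enough information. Our rule takes a vote among all MDPs that are consistent with what it has seen. The outcome of the vote need not describe any MDP. Even so, it always contains an improving route of length $O(n^2)$ that ends either at a predicted optimum or at a policy on which the vote is split. Following this route solves the MDP or eliminates half of the voters. The resulting bounds count iterations: they do not give a polynomial-time planning algorithm.

Section 2 sets up the model and Section 3 reviews earlier results. We prove the upper bounds for MDPs in Section 4 and treat linear programs in Section 5. Section 6 concerns lower bounds, and Section 7 concludes.

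## 2 Policy Iteration

We follow the notation of Taraviya and Kalyanakrishnan [2019]. Let $S=\{1,\dots,n\}$, let $k\ge2$, and let each $A(s)$ be a non-empty subset of $\{0,\dots,k-1\}$. The set of policies is $\Pi=\prod_sA(s)$. We write $\pi[s\leftarrow a]$ for $\pi$ with its action at $s$ replaced by $a$.

The *gain* of action $a$ at state $s$ under $\pi$ is
$$g^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s,a,s')V^\pi(s')-V^\pi(s).$$
With ties broken by index, the improving actions at $s$ are
$$T^\pi(s)=\{a\in A(s): g^\pi(s,a)>0,\text{ or } g^\pi(s,a)=0\text{ and }a<\pi(s)\}.$$
We call $T^\pi=(T^\pi(s))_{s\in S}$ the *improvement set* of $\pi$, and write $T^\pi=\emptyset$ if all its components are empty. An *iteration* replaces $\pi(s)$ by an element of $T^\pi(s)$ at one or more states.

To measure progress, let $\Phi(\pi)=\big(\sum_sV^\pi(s),\,-\sum_s\pi(s)\big)$, and compare these pairs lexicographically. We need the following standard form of the Policy Improvement Theorem.

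**Lemma 1.** *Let $\pi\neq\pi'$ be policies.*

*(a) If $\pi'(s)\in T^\pi(s)\cup\{\pi(s)\}$ for all $s$, then $V^{\pi'}\ge V^\pi$ and $\Phi(\pi')>\Phi(\pi)$.*

*(b) If $\pi'(s)\notin T^\pi(s)$ for all $s$, then $V^{\pi'}\le V^\pi$ and $\Phi(\pi')<\Phi(\pi)$.*

*Proof.* The Bellman operator $\mathcal B$ of $\pi'$ is a monotone contraction with fixed point $V^{\pi'}$, and $(\mathcal BV^\pi-V^\pi)(s)=g^\pi(s,\pi'(s))$. In case (a) these gains are non-negative, so $V^{\pi'}\ge\mathcal BV^\pi\ge V^\pi$. If one of them is positive, the first component of $\Phi$ increases. Otherwise $V^{\pi'}=V^\pi$ and every changed action has a smaller index, so the second component increases. In case (b) all the inequalities are reversed. □

By (a), a policy maximising $\Phi$ has an empty improvement set. By (b), there is only one such policy, and it is optimal. We denote it $\pi^\star$. PI stops on reaching it.

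**Definition 2.** *A switching rule is sign-based if its choices depend only on $S$, the action sets, the policies visited so far, their improvement sets, and the rule's own coin tosses.*

For $k=2$, the improving switches orient the edges of the $n$-cube. An orientation in which every face has exactly one sink is a Unique Sink Orientation (USO) [Szabó and Welzl, 2001]. By Lemma 1, MDPs induce acyclic USOs (AUSOs).

## 3 Related Work and Contributions

**Howard's PI.** Howard's rule switches every improvable state, and is sign-based when $k=2$. Mansour and Singh [1999] bound its iterations by $O(k^n/n)$. It can take exponentially many [Fearnley, 2010], even on deterministic MDPs with two actions per state [Zhong and Ye, 2026]. Rules that use the sizes of the gains have polynomial bounds if the discount factor is fixed [Ye, 2011] or the transitions are deterministic [Post and Ye, 2015].

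**Randomised PI.** Mansour and Singh [1999] switch a random subset of the improvable states. Taraviya and Kalyanakrishnan [2019] tighten the analysis using a structural lemma: distinct policies have distinct sequences $(|T^\pi(s)|)_{s\in S}$. The strongest published bounds that we know for sign-based rules are subexponential, and come from the Random-Facet family [Kalai, 1992; Matoušek *et al.*, 1996]. For $k=2$ they have the form $\exp(O(\sqrt n))$ [Gärtner, 2002]. Hansen and Zwick [2026] and Zwick [2026] give recent refinements.

**Batch-switching PI.** Applying a rule recursively to small batches of states gives, for $k=2$, a deterministic bound of $1.6479^n$ [Kalyanakrishnan *et al.*, 2016] and the randomised bound of $1.6001^n$ mentioned above.

**Lower bounds.** Superpolynomial lower bounds on MDPs are known for individual randomised rules [Friedmann *et al.*, 2011] and for certain classes of ranking-based rules [Disser *et al.*, 2025]. On general AUSOs, every randomised algorithm needs $\exp(\Omega(\log^2n))$ vertex evaluations [arXiv:2612.37748]. A polynomial bound must therefore use some property of MDPs that AUSOs lack. Weber and Widmer [2023] show that realisability reduces query complexity within a special family of USOs.

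**Majority voting.** The property we use is that MDPs induce few orientations. Foniok *et al.* [2014] prove this for P-matrix linear complementarity problems by counting sign patterns, and we count in the same way. Voting among surviving hypotheses is the halving method [Littlestone, 1988]. Hegedűs [1995] and Hellerstein *et al.* [1996] combine it with small certificates of inconsistency to obtain query bounds. Their learners may query any point, whereas PI has to reach each query by improving switches.

**Our contributions.** (1) We give a deterministic sign-based rule that solves every discounted MDP in $O(n^5k\log k)$ iterations. The main new step is Lemma 7, which finds a short improving route to an informative policy. (2) Using the reweighting method of Clarkson [1995], we reduce the dependence on $k$ to $\log k$ in expectation. (3) We obtain a sign-based simplex rule with quasi-polynomially many pivots on nondegenerate bounded linear programs. All three rules use memory, and we do not show that they run in polynomial time. (4) We show that the dependence on $k$ is nearly optimal, and identify a complexity barrier to general lower bounds for efficient rules.

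## 4 Upper Bounds

We begin with the two facts about MDPs on which our deterministic rule rests. The first concerns pairs of policies.

**Definition 3.** *A table assigns to every $\pi\in\Pi$ and $s\in S$ a set $T^\pi(s)\subseteq A(s)\setminus\{\pi(s)\}$. It is regular if the following hold for all policies $\pi,\pi'$ and all $j\in S$.*

*(R1) If $\pi\ne\pi'$, then for some $s$, either $\pi'(s)\in T^\pi(s)$ or $\pi(s)\in T^{\pi'}(s)$.*

*(R2) Suppose that $\pi(s)=\pi'(s)$ for $s>j$, that $T^\pi(s)=T^{\pi'}(s)=\emptyset$ for $s<j$, and that $\pi'(j)\in T^\pi(j)$. Then $T^{\pi'}(j)\subsetneq T^\pi(j)$.*

**Lemma 4.** *The improvement sets of an MDP form a regular table.*

*Proof.* If (R1) failed, Lemma 1(b) would give both $\Phi(\pi')<\Phi(\pi)$ and $\Phi(\pi)<\Phi(\pi')$.

For (R2) we compare $\pi$ and $\pi'$ through intermediate policies, as Taraviya and Kalyanakrishnan [2019] do in their structural lemma. Let $\sigma=\pi[j\leftarrow\pi'(j)]$. Lemma 1(a) gives $\Phi(\sigma)>\Phi(\pi)$. Since $\sigma$ differs from $\pi'$ only at states below $j$, Lemma 1(b) gives $\Phi(\pi')\ge\Phi(\sigma)$. Hence $\Phi(\pi')>\Phi(\pi)$.

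Suppose $a\in T^{\pi'}(j)\setminus T^\pi(j)$, and let $\tau=\pi'[j\leftarrow a]$. Then $\Phi(\tau)>\Phi(\pi')$. But $\tau(s)\notin T^\pi(s)$ for every $s$, so $\Phi(\tau)\le\Phi(\pi)$, a contradiction. Thus $T^{\pi'}(j)\subseteq T^\pi(j)$. The inclusion is strict because only the second set contains $\pi'(j)$. □

The second fact is a count. We use Warren's bound in the form given by Goldberg and Jerrum [1995]: if $M\ge v$, then $M$ real polynomials of degree at most $\Delta$ in $v$ variables attain at most $(8e\Delta M/v)^v$ sign vectors in $\{-,0,+\}^M$.

**Lemma 5.** *For fixed $S$ and action sets, at most $(8ek^n)^{n(n+1)k}$ tables arise from MDPs.*

*Proof.* Adding actions does not change the gains of existing actions under existing policies. We may therefore assume that every state has $k$ actions. Treat $p(s,a,s')=\gamma P(s,a,s')$ and $r(s,a)$ as $v=n(n+1)k$ variables.

Let $p_\pi$ and $r_\pi$ be the matrix and vector selected by $\pi$, so that $V^\pi=(I-p_\pi)^{-1}r_\pi$. In an MDP, $I-tp_\pi$ is invertible for all $t\in[0,1]$, so $\det(I-p_\pi)>0$. By Cramer's rule, $\det(I-p_\pi)\,g^\pi(s,a)$ is a polynomial of degree at most $n+1$ in our variables. There are $M=nk\cdot k^n\ge v$ such polynomials, and their signs determine the table. Since $(n+1)M/v=k^n$, the bound follows. □

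### 4.1 Voting PI

Consider a vote among the tables of many MDPs, and suppose that at every policy some improvement set wins a strict majority. Any two majorities share a voter. By the structural lemma of Taraviya and Kalyanakrishnan [2019], the winning sequences $(|T^\pi(s)|)_{s}$ are then all distinct. There are exactly as many possible sequences as policies, so one of them is zero. Thus every vote either nominates an optimal policy or is split at some policy. We now show that PI can reach such a policy quickly.

**Definition 6.** *A forecast declares some policies settled, and assigns a predicted improvement set $\bar T^\pi$ to each settled $\pi$. It is consistent if, for every two settled policies (possibly equal), some regular table agrees with the forecast on both.*

*The graph of a forecast has an arc from $\pi$ to $\pi[s\leftarrow a]$ whenever $\pi$ is settled and $a\in\bar T^\pi(s)$. A route is a directed walk in this graph, and distances are measured along routes. A target is a policy with no outgoing arc: it is either unsettled, or settled with $\bar T^\pi=\emptyset$.*

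We do not assume that the graph is acyclic, or that the forecast extends to a regular table. Let $D_j=j(j+3)/2$, so that $D_0=0$ and $D_j=D_{j-1}+j+1$.

**Lemma 7.** *In a consistent forecast, every policy has a route of length at most $D_n$ to a target.*

*Proof.* We prove the following claim by induction on $j$.

> Suppose that every policy within distance $D_j$ from $\pi$ is settled. Then there is a settled policy $z$, within distance $j$ from $\pi$, such that $z(s)=\pi(s)$ for $s>j$ and $\bar T^z(s)=\emptyset$ for $s\le j$.

The case $j=n$ gives the lemma. For $j=0$, take $z=\pi$.

Let $j\ge1$. Call a settled policy $z$ a *candidate* if
$$z(s)=\pi(s)\ \text{ for }s>j,\qquad \bar T^z(s)=\emptyset\ \text{ for }s<j,\qquad \pi(j)\notin\bar T^z(j).$$
The claim for $j-1$, applied to $\pi$, supplies a candidate. Its last condition holds because it has $z(j)=\pi(j)$. Among all candidates, choose $z$ with $|\bar T^z(j)|$ smallest.

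We first show that $z$ is within distance $j$ from $\pi$. Start at $\rho=\pi$, and note that $\rho(s)\notin\bar T^z(s)$ for every $s$. Suppose $\rho$ is settled and $\rho\ne z$. Applying (R1) in a regular table that agrees with the forecast on $\rho$ and $z$, we find a state $s$ with $z(s)\in\bar T^\rho(s)$. Move along the arc to $\rho[s\leftarrow z(s)]$.

This move removes one disagreement with $z$, and preserves the property that $\rho(s)\notin\bar T^z(s)$ for every $s$. There are at most $j$ disagreements at the start. Every policy we meet is therefore within distance $j\le D_j$ from $\pi$, and so is settled. We reach $z$ in at most $j$ moves.

It remains to show that $\bar T^z(j)=\emptyset$. Suppose instead that $a\in\bar T^z(j)$. Then $\sigma=z[j\leftarrow a]$ is within distance $j+1$ from $\pi$, so every policy within distance $D_{j-1}$ from $\sigma$ is settled. The claim for $j-1$ gives a settled policy $z'$ that agrees with $\sigma$ at states $j,\dots,n$ and has $\bar T^{z'}(s)=\emptyset$ for $s<j$.

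Now apply (R2) in a regular table that agrees with the forecast on $z$ and $z'$. It gives $\bar T^{z'}(j)\subsetneq\bar T^z(j)$. Hence $z'$ is a candidate with a smaller set at state $j$, contradicting the choice of $z$. □

Let $\mathcal H$ be a set of regular tables that is known to contain the true table. *Voting PI* (VPI) runs in phases, and stops as soon as it observes an empty improvement set. Each phase has three steps.

1. Let $\mathcal V$ be the set of tables in $\mathcal H$ that agree with every improvement set observed so far, including the current one.
2. Declare $\pi$ settled if more than half of the tables in $\mathcal V$ give it the same improvement set. Let $\bar T^\pi$ be that set.
3. Follow the lexicographically first shortest route from the current policy to a target, one switch per iteration. End the phase on reaching the target, or earlier if an observed improvement set differs from its forecast.

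**Theorem 8.** *From every initial policy, VPI makes only improving switches, and reaches a policy with an empty improvement set within $\frac{n(n+3)}2\,(1+\log_2|\mathcal H|)$ iterations.*

*Proof.* Two strict majorities of $\mathcal V$ intersect, so the forecast is consistent. By Lemma 7, the route has length at most $D_n$. Its length is positive, because $\mathcal V$ is unanimous on the current, non-empty improvement set. VPI follows an arc out of a policy only after seeing that the forecast there is correct. Every switch is therefore improving.

Let $\pi$ be the policy at which a phase ends. There are three cases.

- If $\pi$ is unsettled, at most half of $\mathcal V$ agrees with the observation at $\pi$.
- If $\pi$ is settled and its forecast is wrong, fewer than half agree.
- If $\pi$ is settled and its forecast is right, then $\pi$ is the target and $T^\pi=\emptyset$.

Thus every phase but the last at least halves $|\mathcal V|$. The true table always survives, so there are at most $1+\log_2|\mathcal H|$ phases. □

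**Corollary 9.** *There is a deterministic sign-based rule that solves every discounted MDP with $n$ states and at most $k$ actions per state, from every initial policy, in at most*
$$\frac{n(n+3)}2\Big(1+n(n+1)k\,(n\log_2k+5)\Big)=O(n^5k\log k)$$
*iterations, each switching a single state.*

*Proof.* Let $\mathcal H$ consist of the tables of all MDPs with the given states and action sets. This set does not depend on the MDP being solved. Apply Lemmas 4 and 5 and Theorem 8. □

Theorem 8 also applies beyond MDPs.

**Corollary 10.** *Every class $\mathcal H$ of USOs of the $n$-cube has a deterministic rule that follows outgoing edges, inspects only the vertices it visits, and reaches the sink within $D_n(1+\log_2|\mathcal H|)$ steps.*

*Proof.* We check that USOs are regular. If (R1) failed, $\pi$ and $\pi'$ would both be sinks of the face they span. In (R2), consider the face through $\pi$ with free coordinates $1,\dots,j$. Coordinate $j$ splits it into two facets, whose sinks are $\pi$ and $\pi'$. The sink of the face is one of these and is not $\pi$. Hence $T^{\pi'}(j)=\emptyset\subsetneq T^\pi(j)$. □

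For example, nondegenerate P-matrix linear complementarity problems induce $2^{O(n^3)}$ USOs [Foniok *et al.*, 2014]. They can therefore be solved with $O(n^5)$ sign-based pivots, although these USOs may contain cycles.

### 4.2 R-VPI

To reduce the dependence on $k$, we run VPI on small random sets of actions. The weighting scheme is that of Clarkson [1995], applied to each state separately. *Randomised VPI* (R-VPI) keeps weights $w(s,a)$, initially 1, with totals $W(s)=\sum_aw(s,a)$. While the current policy $\pi$ has $T^\pi\ne\emptyset$, it performs the following round.

1. At each state $s$, draw $3n$ actions independently with probabilities $w(s,a)/W(s)$. Let $A'(s)$ consist of these actions and $\pi(s)$.
2. Starting from $\pi$, run VPI on the MDP restricted to the sets $A'(s)$. Let $z$ be the policy reached.
3. Double $w(s,a)$ for every $s$ and every $a\in T^z(s)$, where $T^z$ refers to the full MDP.

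In the restricted MDP, the improving actions of a policy $\rho$ are $T^\rho(s)\cap A'(s)$. Hence R-VPI is sign-based, and all its switches are improving in the full MDP. Let $\epsilon_s$ be the fraction of $W(s)$ carried by $T^z(s)$ just before step 3.

**Lemma 11.** *Conditioned on the history before a round, $\mathbb E[\epsilon_s]\le1/(3n+1)$ for every $s$.*

*Proof.* Let $a_1,\dots,a_{3n}$ be the draws at $s$, and make one more independent draw $a_{3n+1}$. Then $\mathbb E[\epsilon_s]=\Pr[a_{3n+1}\in T^z(s)]$. Add $a_{3n+1}$ to $A'(s)$, and let $z^+$ be the unique policy with an empty improvement set in this enlarged restriction.

If $a_{3n+1}\in T^z(s)$, then $z^+\ne z$. By the uniqueness of $z$, the policy $z^+$ lies outside the original restriction. Thus $3n+1$ is the only index $i$ with $a_i=z^+(s)$. Since $z^+$ is a symmetric function of the $3n+1$ draws, this event has probability at most $1/(3n+1)$. □

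**Theorem 12.** *On every discounted MDP with $n$ states and at most $k$ actions per state, and from every initial policy, R-VPI takes $O(n^7\log(2n)\log k)$ iterations in expectation.*

*Proof.* Consider the potential
$$\Psi=\sum_s\log_2\frac{W(s)}{w(s,\pi^\star(s))}.$$
It is non-negative, and initially at most $n\log_2k$. A round changes it by
$$\sum_s\log_2(1+\epsilon_s)-\big|\{s:\pi^\star(s)\in T^z(s)\}\big|.$$
By Lemma 11, the sum has conditional expectation at most $n/((3n+1)\ln2)<1/2$. If $z\ne\pi^\star$, the subtracted term is at least 1, by (R1) and $T^{\pi^\star}=\emptyset$.

Let $N$ be the number of rounds, and let $N_t=\min(N,t)$. At most one of the first $N_t$ rounds ends at $\pi^\star$, so
$$0\le n\log_2k+\tfrac12\mathbb E[N_t]-(\mathbb E[N_t]-1).$$
Letting $t\to\infty$ gives $\mathbb E[N]\le2n\log_2k+2$.

Each restricted MDP has at most $3n+1$ actions per state, which we may relabel in increasing order. By Corollary 9, a round takes $O(n^6\log(2n))$ iterations. □

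## 5 Linear Programs

Consider maximising $c\cdot x$ over $x\in\mathbb R^d$, $d\ge2$, subject to $a_i\cdot x\le b_i$ for $1\le i\le m$. We call the program *nondegenerate and bounded* if its feasible region is a non-empty polytope, exactly $d$ constraints are tight at each vertex, and the objective is non-constant on every edge.

A *label* is a $d$-subset of $\{1,\dots,m\}$, and each vertex is labelled by its tight constraints. A sign-based simplex rule knows $m$ and $d$. At each vertex it visits, it sees only the label of that vertex and the labels of the improving neighbours, and it moves to one of those neighbours.

The *table* of a program maps the label of each vertex to the set of labels of its improving neighbours. It maps all other labels to $\emptyset$. Forecasts, routes and targets are defined as before, with labels in place of policies.

We replace Lemma 7 by an adaptation of the diameter argument of Kalai and Kleitman [1992], in the monotone form of Kalai [1992]. That argument picks the facet with the best optimum. A forecast has no objective function with which to compare facets, so we use a count over pairs. Let
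$$f(j,\ell)=2^\ell\binom{j+\ell}{\ell},\qquad \ell_0=\lfloor\log_{3/2}m\rfloor+1,\qquad D=f(d,\ell_0).$$
For $j,\ell\ge1$ we have $f(j,\ell)=2f(j,\ell-1)+f(j-1,\ell)$.

**Lemma 13.** *Suppose that on every set of at most $D$ settled labels, a forecast agrees with the table of some nondegenerate bounded program. Then every label has a route of length at most $D$ to a target.*

*Proof.* An arc from $B$ to $B'$ *enters* the single constraint in $B'\setminus B$. For a set $F$ of constraints, an *$F$-route* is a route whose labels all contain $F$. An *$F$-top* is a label that contains $F$ and has no arc to a label containing $F$. Let $N(B,F,t)$ be the set of constraints entered by $F$-routes of length at most $t$ from $B$. This set is disjoint from $F$.

We prove the following claim for $0\le j\le d$ and $0\le\ell\le\ell_0$, by induction on $j+\ell$.

> If $F\subseteq B$, $|F|=d-j$ and $|N(B,F,f(j,\ell))|<(3/2)^\ell$, then an $F$-route of length at most $f(j,\ell)$ leads from $B$ to an $F$-top.

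The lemma is the case $F=\emptyset$, $\ell=\ell_0$. If $j=0$ or $\ell=0$, then $B$ is itself an $F$-top. Otherwise put
$$t=f(j,\ell-1),\quad t'=f(j-1,\ell),\quad N=N(B,F,2t+t'),\quad E=N(B,F,t).$$
If $|E|<(3/2)^{\ell-1}$, the claim for $(j,\ell-1)$ applies. So assume $|E|\ge(3/2)^{\ell-1}$.

For each $i\in E$, an $F$-route of length at most $t$ leads from $B$ to a label $B_i$ containing $i$. Concatenating routes shows that $N(B_i,F\cup\{i\},t')\subseteq N$. By the claim for $(j-1,\ell)$, at most $t'$ further steps lead to an $(F\cup\{i\})$-top $Z_i$. Let $N_i=N(Z_i,F,t)$, which is again a subset of $N$.

There are no $i,i'\in E$, equal or distinct, with both $i'\in N_i$ and $i\in N_{i'}$. To see this, suppose there were. Take an $F$-route from $Z_i$ that ends by entering $i'$, and one from $Z_{i'}$ that ends by entering $i$, each of length at most $t$. Their arcs leave at most $2t\le D$ labels. These labels are settled and include $Z_i$ and $Z_{i'}$, so one program agrees with the forecast on all of them.

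In that program, $Z_{i'}$ is a vertex with no improving neighbour in the face where $F\cup\{i'\}$ is tight. It is therefore optimal on that face. The first route strictly improves the objective and ends in this face, so $Z_{i'}$ is strictly better than $Z_i$. The second route gives the opposite inequality, a contradiction.

It follows that $\sum_{i\in E}|N_i\cap E|\le\binom{|E|}2$. Some $i\in E$ therefore has $|N_i\cap E|\le|E|/2$, and for this $i$,
$$|N_i|\le|N|-|E|/2<(3/2)^{\ell}-\tfrac12(3/2)^{\ell-1}=(3/2)^{\ell-1}.$$
By the claim for $(j,\ell-1)$, an $F$-route of length at most $t$ leads from $Z_i$ to an $F$-top. The total length from $B$ is at most $2t+t'=f(j,\ell)$. □

**Theorem 14.** *There is a deterministic sign-based simplex rule that solves every nondegenerate bounded linear program with $m$ constraints and $d\ge2$ variables, from every initial vertex, in $m^{O(\log d)}$ pivots.*

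*Proof.* Let $\mathcal H$ be the set of tables of all such programs. Form the matrix with rows $(a_i,b_i)$ for $1\le i\le m$, together with $(c,0)$ and $(0,1)$. Consider the determinants of all $(m+2)^{d+1}$ ordered $(d+1)$-tuples of rows. By Cramer's rule, their signs determine which labels are vertices and which edges improve. Warren's bound, with $m(d+1)+d$ variables and degree $d+1$, gives $\ln|\mathcal H|=O(md^2\log m)$.

Run VPI with one change: a label is settled if more than a $1-1/D$ fraction of $\mathcal V$ agrees on it. By a union bound, the forecast satisfies the hypothesis of Lemma 13, so each phase has at most $D$ pivots. As in Theorem 8, all pivots are improving. The same three cases, with $D\ge2$, show that every phase but the last multiplies $|\mathcal V|$ by at most $1-1/D$.

The number of pivots is thus at most $D(1+D\ln|\mathcal H|)$. Finally, $D\le(2d+2)^{\ell_0}=m^{O(\log d)}$. □

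## 6 Lower Bounds

We first show that the gap in $k$ between VPI and R-VPI is inherent. The construction is a chain of the kind that Ashutosh *et al.* [2020] use against particular action-selection rules. Let $H_j=\sum_{i=1}^j1/i$.

**Theorem 15.** *Let $n,k\ge2$. In the worst case over $n$-state, $k$-action MDPs, every deterministic sign-based rule takes at least $(n-1)(k-1)$ iterations. Every randomised one takes at least $(n-1)H_{k-1}$ in expectation.*

*Proof.* Number the states $0,\dots,n-1$ and take $\gamma=1/2$. At state 0, all actions loop with reward 0. For $i\ge1$, let $c_i=(2k)^{-i}$, and let $\sigma_i$ be a permutation of $\{0,\dots,k-1\}$ with $\sigma_i(0)=k-1$. Action $a$ at state $i$ earns $-\sigma_i(a)c_i$. It leads to state 0 if $a=0$, and to state $i-1$ otherwise. Call $\sigma_i(a)$ the *rank* of $a$. Start with action 0 everywhere.

Suppose that states $1,\dots,i-1$ use their actions of rank 0, that state $i$ does not, and that all later states use action 0. States below $i$ have value 0 and are not improvable. Every state $j\ge i$ has value at most $-c_j$. Since $\gamma c_{j-1}=kc_j>(k-1)c_j$, no state $j>i$ is improvable. At state $i$, the improving actions are exactly those of smaller rank. Hence the states are solved one after another, and nothing about $\sigma_i$ is revealed before the turn of state $i$.

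Against a deterministic rule, give each action that it chooses the largest unused rank. This forces $k-1$ iterations per state.

Against a randomised rule, choose the permutations independently and uniformly, subject to $\sigma_i(0)=k-1$. Given the history, the order of the improving actions is uniform. If there are $j$ of them, the expected number $E_j$ of remaining iterations at this state satisfies $E_0=0$ and $E_j=1+\frac1j\sum_{h<j}E_h$. Thus $E_j=H_j$. The expected total is $(n-1)H_{k-1}$, and some choice of permutations attains at least this value. □

Corollary 9 rules out a superpolynomial lower bound covering all sign-based rules. One might still seek such a bound for the rules that run in polynomial time. Our last result shows that this would separate complexity classes.

**Theorem 16.** *(a) The rule of Corollary 9 can be implemented in space polynomial in $n$ and $k$. If $\mathrm P=\mathrm{PSPACE}$, it can be implemented in polynomial time.*

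*(b) If $\mathrm P=\mathrm{NP}$, there is a deterministic sign-based rule that, given a bound $L$ on the encoding length of an explicitly described rational MDP, solves it in $O(n^2L)$ iterations and in time polynomial in $L$.*

*Proof.* (a) Consider $M$ integer polynomials in $v$ variables, of degree at most $\Delta$ and coefficient length at most $\tau$. Their attainable sign vectors can be enumerated in work space polynomial in $v$, $\log(M\Delta)$ and $\tau$ [Renegar, 1992; Koiran and Perifel, 2009].

Apply this result to the polynomials of Lemma 5, whose coefficients are computable in polynomial space. Include also the linear polynomials that express that $p\ge0$ and that all row sums of $p$ are equal and less than 1. The sign vectors meeting these conditions give exactly the tables in $\mathcal H$.

By recomputing entries of this list when they are needed, we can remove duplicates, test tables against the history, and count votes in polynomial space. The history has polynomial length, and the routes of length at most $D_n$ can be tried one at a time. The next switch is therefore a polynomial-space function of the history.

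(b) Let the voters be the strings of length at most $L$ that encode MDPs with the given action sets. There are fewer than $2^{L+1}$ of them, and agreement with an observation can be checked in polynomial time.

Stockmeyer [1985] shows that the number of strings satisfying a polynomial-time predicate can be approximated to any fixed relative error in deterministic polynomial time with a $\Sigma_2^p$ oracle. If $\mathrm P=\mathrm{NP}$, the oracle can be removed. We can then estimate, to within $1/12$, the fraction of surviving voters that give a specified improvement set to a specified policy.

Declare a policy settled if some improvement set has an estimated share of at least $2/3$, and predict that set. Its true share exceeds $1/2$, so the forecast is well defined and consistent. Lemma 7 gives a route of length at most $D_n$. Evaluating the forecast and finding such a route are searches over strings of polynomial length, and take polynomial time if $\mathrm P=\mathrm{NP}$.

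At most $3/4$ of the voters survive an observation at an unsettled policy, and at most $5/12$ survive a wrong forecast. Hence there are $O(L)$ phases. □

## 7 Conclusion

The improvement sets that PI observes carry enough information to solve every discounted MDP in polynomially many iterations. With randomisation, the number of iterations is polynomial in $n$ and $\log k$. The same is false for general AUSOs. Our rules exploit the fact that MDPs induce few tables, together with two properties of pairs of policies that survive a majority vote.

We do not know whether a sign-based rule can achieve a polynomial bound while running in polynomial time, or while keeping no memory. The best exponent of $n$ is also open: for deterministic rules and $k=2$, our results place it between 1 and 5. For general linear programs, a polynomial version of Theorem 14 would imply a polynomial bound on the monotone diameter of simple polytopes.

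## References

[arXiv:2612.37748] Finding the sink of an acyclic unique sink orientation takes superpolynomial time. Preprint, 2026.

[Ashutosh *et al.*, 2020] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

[Clarkson, 1995] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[Disser *et al.*, 2025] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.

[Fearnley, 2010] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010.

[Foniok *et al.*, 2014] J. Foniok, B. Gärtner, L. Klaus, and M. Sprecher. Counting unique-sink orientations. *Discrete Applied Mathematics*, 163, 2014.

[Friedmann *et al.*, 2011] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. STOC*, 2011.

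[Gärtner, 2002] B. Gärtner. The random-facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3), 2002.

[Goldberg and Jerrum, 1995] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Hansen and Zwick, 2026] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[Hegedűs, 1995] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[Hellerstein *et al.*, 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5), 1996.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalai, 1992] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, 1992.

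[Kalai and Kleitman, 1992] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the AMS*, 26(2), 1992.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

[Koiran and Perifel, 2009] P. Koiran and S. Perifel. VPSPACE and a transfer theorem over the reals. *Computational Complexity*, 18(4), 2009.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[Matoušek *et al.*, 1996] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

[Post and Ye, 2015] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4), 2015.

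[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Renegar, 1992] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3), 1992.

[Stockmeyer, 1985] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4), 1985.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, 2001.

[Taraviya and Kalyanakrishnan, 2019] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Weber and Widmer, 2023] S. Weber and J. Widmer. Realizability makes a difference: A complexity gap for sink-finding in USOs. In *Proc. WADS*, 2023.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

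[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[Zwick, 2026] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
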